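# How Many Ballots Must Stay Hidden? Information and Bayesian Manipulation of Anonymous Voting Rules

Claude

*Autonomous unpublished manuscript*

## Abstract

Limiting what a manipulator knows is expected to limit what she can gain, but the size of this effect has been unknown. We determine it, up to logarithmic factors, for a single Bayesian manipulator, a fixed number $m\ge3$ of alternatives, and deterministic, anonymous, Pareto-efficient voting rules. Suppose that the other $n-1$ votes are i.i.d. from a worst-case distribution, and that the manipulator sees all but $h$ of them. The smallest expected gain to which such a rule can hold her is
$$\tilde\Theta\left(\frac1{(h+1)\sqrt n}+\frac1n\right).$$
Hiding $\sqrt n$ ballots is therefore almost as effective as hiding all of them. For any fixed positional scoring vector and $\varepsilon>0$, this rate is attained by a rule whose winner always scores within $\varepsilon n$ of the maximum. If the rule must also be monotone, the optimal rate is $\Theta(1/\sqrt n)$ for every $h$.

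## 1 INTRODUCTION

The Gibbard–Satterthwaite theorem [7, 15] shows that every reasonable voting rule can be manipulated by a voter who knows the other votes. Lu, Tang, Procaccia and Boutilier [10] argued that manipulators should instead be modelled as Bayesians with partial information, and that outcomes should be judged by social welfare. Their experiments suggested that incomplete knowledge weakens manipulation. They closed by asking how manipulability depends on the *amount* of information available.

We answer this question for a single manipulator, from the standpoint of a designer who may choose the voting rule. The number of alternatives is fixed and the sincere votes are i.i.d. The manipulator knows their distribution and sees all but $h$ of them. The designer knows $n$ and $h$, but not the distribution, and must choose a deterministic, anonymous, Pareto-efficient rule.

Our main result is that the best such rule limits the manipulator's expected gain to
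$$\tau(n,h)=\frac1{(h+1)\sqrt n}+\frac1n,$$
up to polylogarithmic factors. Her advantage falls in inverse proportion to the number of hidden ballots until that number reaches $\sqrt n$, and then levels off. A spy who reads all but $\sqrt n$ ballots can thus be held to nearly the same guarantee as a voter who reads none. We know of no earlier bound that identifies the dependence on $h$.

Our second result shows what the designer must give up to obtain this protection. If the rule is also *monotone*, a manipulator who sees nothing can gain $\Omega(1/\sqrt n)$ under some distribution. Borda already holds a fully informed manipulator to $O(1/\sqrt n)$. Among monotone rules, secrecy therefore improves the best guarantee by at most a constant factor.

Finally, we consider welfare. For any fixed positional scoring vector, the optimal rate is compatible with losing an arbitrarily small constant amount of score per voter. For Borda welfare, a gain of $n^{-1+o(1)}$ requires a total loss of $n^{1-o(1)}$.

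## 2 BACKGROUND

We fix notation and review the closest earlier work.

### 2.1 VOTING RULES

There are $n$ voters and a set $A$ of $m\ge3$ alternatives. A *vote* is a ranking of $A$. All our rules are deterministic and *anonymous*, so we identify a *profile* with its histogram $x$, where $x_v$ counts the votes equal to $v$. We write $e_v$ for a single vote $v$, and $r(x)$ for the winner.

A rule is *Pareto efficient* if it never elects an alternative that all voters rank below one and the same other alternative. It is *monotone* if the winner still wins after being raised in a vote, with the order of the other alternatives unchanged.

Given a positional scoring vector $\alpha_1\ge\dots\ge\alpha_m\ge0$, we follow [10] and call the total score of $a$ its *social welfare* $SW(a,x)$. The *regret* of $r$ at $x$ is
$$\max_a SW(a,x)-SW(r(x),x).$$

### 2.2 MANIPULATION

Quantitative Gibbard–Satterthwaite theorems [6, 13] concern fully informed manipulators under impartial culture. Work on partial information has often used sets of possible profiles, and asked whether safe manipulations exist or are hard to find [4, 5, 16]. Under probabilistic beliefs, exact truthfulness is generally unattainable [11, 12], although Leung *et al.* [9] recover it with randomized rules when beliefs are coarse.

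The closest work is by Carroll [3], whose *susceptibility* is the case $h=n-1$ of our measure. He proves a lower bound of order $n^{-3/2}$ for deterministic anonymous rules satisfying weak unanimity. He obtains $n^{-1/2}$ under further hypotheses, such as monotonicity combined with dependence on first choices only. He also constructs a rule with susceptibility $O(n^{-\kappa})$ for some $\kappa>1/2$.

We borrow several ideas. Carroll lets the fine structure of the vote counts stand in for coin flips, and Birrell and Pass [2] reduce incentives by randomizing a rule's decision boundaries. Our construction does both, using a form of ordered dithering [1]. Our lower bounds start from the analysis of adjacent swaps in [8, 12, 3], and one of them uses a sharp-threshold argument in the style of Russo [14].

### 2.3 RANDOM PROFILES

Let $\mathrm{Mult}(j,P)$ be the law of the histogram of $j$ independent votes drawn from $P$. Throughout, $n$ is sufficiently large. Constants may depend on $m,\alpha,\varepsilon$, but not on $n,h,P$. A quantity is *negligible* if it is $O(n^{-C})$ for every $C$.

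We use the following standard fact. A binomial variable with variance $V$ has all its nontrivial Fourier coefficients modulo $q$ bounded in absolute value by $e^{-8V/q^2}$. Hence, for $q\le n$,
$$V=\Omega(q^2\log^2n)\ \Longrightarrow\ \text{its residue modulo }q\text{ is uniform up to negligible error.}\tag{1}$$

## 3 BAYESIAN MANIPULATION WITH HIDDEN BALLOTS

We define the model and state the two main theorems, then prove the lower bounds.

### 3.1 THE MODEL

The manipulator has a true ranking $v$ and a utility function $U:A\to[0,1]$ that is nonincreasing along $v$. She observes a *poll* $Y\sim\mathrm{Mult}(n-1-h,P)$. The remaining votes $Z\sim\mathrm{Mult}(h,P)$ are independent of $Y$ and hidden. Her optimal Bayesian strategy picks the best report for each poll. Its worst-case expected gain is
$$\sigma_h(r)=\sup_{P,v,U}\ \mathbb E_Y\max_{v'}\ \mathbb E_Z\big[U(r(Y+Z+e_{v'}))-U(r(Y+Z+e_v))\big].$$
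By Jensen's inequality, $\sigma_h(r)$ is nonincreasing in $h$.

**Theorem 1.** *Fix $m\ge3$, and let $0\le h\le n-1$.*

*(a) Every deterministic, anonymous, Pareto-efficient rule satisfies*
$$\sigma_h(r)=\Omega\big(\tau(n,h)/\log(h+2)\big).$$

*(b) Fix a positional scoring vector $\alpha$ and $\varepsilon>0$. There is a deterministic, anonymous, Pareto-efficient rule, depending on $n$ and $h$, that has regret at most $\varepsilon n$ at every profile and satisfies*
$$\sigma_h(r)=O\big(\tau(n,h)\log^4n\big).$$

**Theorem 2.** *Fix $m\ge3$, and let $0\le h\le n-1$. The minimum of $\sigma_h(r)$ over deterministic, anonymous, Pareto-efficient, monotone rules is $\Theta(1/\sqrt n)$.*

### 3.2 ANALYTICAL RESULTS

Fix an anonymous, Pareto-efficient rule $r$, and write $\sigma=\sigma_h(r)$. We use only the six rankings that begin with three given alternatives $a,b,d$ and continue in a fixed order. By Pareto efficiency, one of these three wins. Let $F_d(P)$ be the probability that $d$ wins under $\mathrm{Mult}(n,P)$, and define $F_a,F_b$ likewise.

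The plan is as follows. If $\sigma$ is small, then $F_d$ must somewhere grow slowly through any prescribed small value $\theta$. No rule can do this when $\theta$ is of order $1/(h+1)$, and no monotone rule can do it even for a constant $\theta$.

Write $u\sqsubseteq v$ if $u=v$, or $u$ ranks $d$ third, or $v$ ranks $d$ first.

**Lemma 3.** *Let $u\sqsubseteq v$ and $h\le j\le n-1$. Put $G(x)=\Pr[r(x+Z)=d]$ with $Z\sim\mathrm{Mult}(j,P)$. Then for $Y\sim\mathrm{Mult}(n-1-j,P)$,*
$$\mathbb E\,[G(Y+e_u)-G(Y+e_v)]_+\le\sigma .$$
*In particular, moving probability mass $\omega$ from $u$ to $v$ lowers $F_d$ by at most $n\sigma\omega$.*

*Proof.* If $v$ ranks $d$ first, consider a voter of type $v$ who values only $d$ and may report $u$. If $u$ ranks $d$ third, consider a voter of type $u$ who has utility 1 for $a$ and $b$ and 0 otherwise, and may report $v$. In both cases the bracket is her gain given the poll, and $\sigma_j\le\sigma_h$.

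The derivative of $F_d$ in direction $e_v-e_u$ is $n(G(e_v)-G(e_u))$ with $j=n-1$, which gives the last claim. □

The same holds with $a$ or $b$ in place of $d$. So swapping two adjacent alternatives in a mass $\omega$ of votes changes the winning probability of the third by at most $n\sigma\omega$.

For $(s,t)\in[0,1]^2$, let
$$P(s,t)=\min(s,t)\,e_{dab}+(s-t)_+e_{bda}+(t-s)_+e_{adb}+(1-\max(s,t))\,e_{abd}.$$
Here $s$ is the share preferring $d$ to $a$, and $t$ is the share preferring $d$ to $b$. Put $H(s,t)=F_d(P(s,t))$. Pareto efficiency gives $H(s,0)=H(0,t)=0$ and $H(1,1)=1$. For a square $S=[s,s+\omega]\times[t,t+\omega]$, define
$$\Delta S=H(s+\omega,t+\omega)-H(s+\omega,t)-H(s,t+\omega)+H(s,t).$$
Call $S$ *diagonal* if $s=t$.

**Lemma 4.** *Let $S\subseteq[0,1]^2$ be a dyadic square of side $\omega$. If $S$ is not diagonal, then $\Delta S=O(n\sigma\omega)$. If $S$ is diagonal, and $S'\supseteq S$ is the dyadic square of side $2^l\omega\le1$, then*
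$$\Delta S=2^{-l}\Delta S'+O(ln\sigma\omega).$$

*Proof.* Fix a nonnegative vector $Q$ of mass $1-2\omega$, and let $f(u,v)=F_d(Q+\omega e_u+\omega e_v)$. The *interaction* of two moves $u\to u'$ and $v\to v'$ is
$$f(u',v')-f(u',v)-f(u,v')+f(u,v).$$

The six rankings form a hexagon whose sides are adjacent swaps. Each pair of alternatives labels two opposite sides. The interaction of two sides is $O(n\sigma\omega)$ if either has label $\{a,b\}$. The same holds if their labels are $\{a,d\}$ and $\{b,d\}$. Indeed, $F_d=1-F_a-F_b$, the first swap changes $F_b$ by at most $n\sigma\omega$, and the second changes $F_a$ by at most $n\sigma\omega$.

Orient the sides involving $d$ so that they raise $d$. Fix an $\{a,d\}$ side in one argument, and sum the interactions around the hexagon in the other. The sum is zero, so the two $\{a,d\}$ sides give the same interaction up to $O(n\sigma\omega)$. All interactions between $\{a,d\}$ sides therefore equal one number $\beta_a$, up to this error. Define $\beta_b$ similarly.

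Let $1_c(u)$ indicate that $u$ prefers $d$ to $c$. Summing along paths, the interaction of two arbitrary moves is
$$\sum_{c\in\{a,b\}}\beta_c\,\big(1_c(u')-1_c(u)\big)\big(1_c(v')-1_c(v)\big)+O(n\sigma\omega).\tag{2}$$

If $t\ge s+\omega$, then $\Delta S$ is the interaction of $adb\to dab$ with $abd\to adb$, for a suitable $Q$. If $s\ge t+\omega$, it is the interaction of $abd\to bda$ with $bda\to dab$. In both cases the sum in (2) vanishes.

Now take a diagonal square of side $2\omega$ with lower corner $(s,s)$, and set $Q=se_{dab}+(1-s-2\omega)e_{abd}$. Its two diagonal children have $\Delta$-values
$$f(dab,v)-f(adb,v)-f(bda,v)+f(abd,v),\qquad v\in\{abd,dab\}.$$
By (2), these differ by $O(n\sigma\omega)$. Since $\Delta$ is additive over the four children, each diagonal child has half its parent's value, up to $O(n\sigma\omega)$. Iterating proves the lemma. □

**Lemma 5.** *There is an absolute constant $0<c_1\le1/10$ with the following property. Let $0<\theta\le1/100$, let $\omega\le\theta/8$ be a power of two, and suppose that*
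$$n\sigma\omega\le c_1\theta/\log(1/\theta).\tag{3}$$
*Then there are a distribution $P$, supported on $dab$ and at most two other rankings, and a ranking $u_0$ such that:*

- *$P(u_0)\ge\omega$, and $u_0\sqsubseteq v$ for every $v$ in the support of $P$;*
- *$F_d(P)>\theta$ and $F_d\big(P+\omega(e_{dab}-e_{u_0})\big)\le15\theta$.*

*Proof.* Apply Lemma 4 with $l=\lceil\log_2(4/\theta)\rceil$, using $|\Delta S'|\le2$. For small $c_1$, every dyadic square of side $\omega$ has $\Delta S\le\theta$. On the grid of spacing $\omega$ we thus have
$$H(s+\omega,t+\omega)\le H(s+\omega,t)+H(s,t+\omega)+\theta.$$

Call $(s+t)/\omega$ the *level* of a grid point. Choose a grid point $(s,t)$ of least level with $H(s,t)>\theta$. By the inequality, $H\le3\theta$ on this level, $H\le7\theta$ on the next, and $H\le15\theta$ on the one after. In particular $(s,t)\ne(1,1)$.

Take $P=P(s,t)$. Let $u_0$ be $abd$ if $s,t<1$, let it be $bda$ if $s=1$, and let it be $adb$ if $t=1$. Moving mass $\omega$ from $u_0$ to $dab$ gives $P(\min(s+\omega,1),\min(t+\omega,1))$, which lies at most two levels higher. □

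We also need an $L^1$ Poincaré inequality for functions of a histogram.

**Lemma 6.** *Let $X\sim\mathrm{Mult}(N,P)$ and $X'\sim\mathrm{Mult}(N-1,P)$. For every function $f$ and ranking $u_0$,*
$$\mathbb E|f(X)-\mathbb Ef(X)|\le\sqrt N\sum_{u:\,P(u)>0}\mathbb E|f(X'+e_u)-f(X'+e_{u_0})|.$$

*Proof.* The left side is $\mathrm{Cov}(\chi,f)$, where $\chi=\mathrm{sign}(f-\mathbb Ef)$. Let $\chi_i,f_i$ be the conditional expectations given the first $i$ votes. Write $\chi_i(u),f_i(u)$ for their values when vote $i$ is set to $u$. By orthogonality of martingale increments,
$$\mathrm{Cov}(\chi,f)=\sum_{i=1}^N\mathbb E\sum_uP(u)\big(\chi_i(u)-\chi_{i-1}\big)\big(f_i(u)-f_i(u_0)\big).$$
Let $W$ count the votes $u$ among the last $j=N-i+1$. By exchangeability, $P(u)(\chi_i(u)-\chi_{i-1})$ is the conditional expectation of $\chi\cdot(W/j-P(u))$ given the first $i-1$ votes. Its absolute value is at most $1/(2\sqrt j)$. Apply Jensen's inequality to $|f_i(u)-f_i(u_0)|$ and sum over $j$. □

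*Proof of Thm. 1(a).* First suppose that $h+1\ge10^{-7}\sqrt n$. Put $l=\lceil3\log_2n\rceil$ and $\omega=2^{-l}$. Lemma 4 with $S=[0,\omega]^2$ and $S'=[0,1]^2$ gives
$$H(\omega,\omega)=\omega\big(1+O(n\sigma\log n)\big).$$
If one vote $dab$ against $n-1$ votes $abd$ elects $d$, then $H(\omega,\omega)\ge n\omega/2$. Otherwise $H(\omega,\omega)\le n^2\omega^2\le\omega/n$. Either way $\sigma=\Omega(1/(n\log n))$, as required.

Now suppose that $h+1<10^{-7}\sqrt n$. Let $\theta=1/(12800(h+1))$, and let $\omega\in[30/\sqrt n,60/\sqrt n]$ be a power of two. Then $\omega\le\theta/8$. It suffices to refute (3), so assume (3) and take $P,u_0$ from Lemma 5. Note that $\sqrt n\,\sigma\le\theta/300$.

Put $N=n-h-1$ and $P_\lambda=P+\lambda(e_{dab}-e_{u_0})$ for $0\le\lambda\le\omega$. With independent $X\sim\mathrm{Mult}(N,P_\lambda)$ and $Z\sim\mathrm{Mult}(h+1,P_\lambda)$, define
$$G_\lambda(x)=\Pr[r(x+Z)=d],\qquad f_\lambda=(G_\lambda-32\theta)_+,\qquad\Psi(\lambda)=\mathbb Ef_\lambda(X).$$
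Lemmas 3 and 5 give
$$\Psi(\lambda)\le\mathbb EG_\lambda(X)=F_d(P_\lambda)\le16\theta.\tag{4}$$

*Step 1: $\Psi(0)\ge\theta/6$.* Set $\lambda=0$. Call a value of $Z$ *rare* if its probability is below $64\theta=1/(200(h+1))$. The histogram $Z$ has at most two free coordinates. By Chebyshev's inequality, both are within $2\sqrt{h+1}$ of their means with probability at least $7/8$. There are at most $25(h+1)$ such values, so $\Pr[Z\text{ is rare}]\le1/8+1/8=1/4$.

Form $\lfloor n/(h+1)\rfloor\ge\sqrt n$ disjoint blocks of $h+1$ voters. By exchangeability, $\Pr[Z\text{ is rare}\mid X+Z]$ is the conditional expectation of the fraction of rare blocks. By Hoeffding's inequality, that fraction exceeds $3/8$ with negligible probability. Hence the conditional probability exceeds $1/2$ with negligible probability. Since $X+Z$ determines the winner,
$$\Pr[d\text{ wins and }Z\text{ is not rare}]\ge\theta/3.$$
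On this event $G_0(X)\ge64\theta$. Therefore
$$\theta/3\le\mathbb E\big[G_0(X)\,\mathbf 1\{G_0(X)\ge64\theta\}\big]\le2\Psi(0).$$

*Step 2: $\Psi$ grows exponentially.* Let $X'\sim\mathrm{Mult}(N-1,P_\lambda)$. Put $g_u=f_\lambda(X'+e_u)$ and $D=\mathbb E(g_{dab}-g_{u_0})$. Every $u$ in the support satisfies $u_0\sqsubseteq u\sqsubseteq dab$, so Lemma 3 with $j=h+1$ gives
$$\mathbb E|g_u-g_{u_0}|\le D+\mathbb E(g_u-g_{dab})_++2\,\mathbb E(g_{u_0}-g_u)_+\le D+3\sigma.$$
By (4) and Markov's inequality, $f_\lambda(X)=0$ with probability at least $1/2$. Thus $\mathbb E|f_\lambda-\Psi|=2\,\mathbb E(\Psi-f_\lambda)_+\ge\Psi$. Lemma 6 now yields
$$\Psi\le3\sqrt N\,(D+3\sigma).$$

The function $\Psi$ is continuous and piecewise polynomial. Its derivative has two parts. The change in the law of $X$ contributes $ND$. The change in the law of $Z$ contributes at least $-\mathbb E[-\partial_\lambda G_\lambda(X)]_+$, which is at least $-(h+1)\sigma$ by Lemma 3 with $j=h$. Hence
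$$\Psi'\ge\frac{\sqrt N}3\Psi-3n\sigma\ge\frac{\sqrt N}3\Big(\Psi-\frac\theta{12}\Big).$$
Since $\omega\sqrt N/3\ge7$, Step 1 gives $\Psi(\omega)\ge e^7\theta/12>16\theta$. This contradicts (4). □

The upper bound in Thm. 2 is a standard estimate, which we also use in Sec. 4.

**Lemma 7.** *A scoring rule with a strictly decreasing vector and a fixed tie-breaking order has $\sigma_0=O(1/\sqrt n)$.*

*Proof.* Scale $\alpha$ into $[0,1]$, and let $\gamma>0$ be its least gap. The manipulator matters only if two sincere scores differ by at most 1. Each such difference is a sum of i.i.d. terms whose absolute values lie in $[\gamma,1]$. If their mean has absolute value at least $\gamma/2$, apply Hoeffding's inequality. Otherwise their variance is at least $3\gamma^2/4$, and the Berry–Esseen theorem applies. □

*Proof of Thm. 2.* Borda gives the upper bound. For the lower bound, let $r$ be monotone, let $\theta=1/100$, and let $\omega\in[300/\sqrt n,600/\sqrt n]$ be a power of two. Again we assume (3), take $P,u_0$ from Lemma 5, and derive a contradiction.

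Suppose that $d$ wins at $x$, and that $y$ arises from $x$ by turning some votes into $dba$. Then $a$ cannot win at $y$. To see this, first raise $d$ to the top of those votes, obtaining a profile where $d$ wins. That same profile arises from $y$ by raising $a$. Symmetrically, turning votes into $dab$ excludes $b$.

Let $\pi$ be uniform on $\mathrm{supp}(P)\cup\{dab,dba\}$, a set of at most four rankings. Define
$$P^*=P+\tfrac\omega2(e_{dab}+e_{dba})-\omega e_{u_0},$$
$$P_1=P^*+\tfrac\omega2(\pi-e_{dba}),\qquad P_2=P^*+\tfrac\omega2(\pi-e_{dab}).$$
Both $P_1$ and $P_2$ arise from $P$ by moving mass at most $\omega$ from $u_0$ to rankings $v\sqsupseteq u_0$. By Lemma 3, $F_d(P_i)\ge\theta/2$.

Call a possible profile *typical* for a distribution if each count is within $\omega n/16$ of its mean. By Chebyshev's inequality, atypical profiles have probability at most $256/(\omega^2n)<\theta/2$. So each $P_i$ has a typical profile $x_i$ that elects $d$.

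Let $y$ be typical for $P^*$. Every ranking other than $dba$ occurs at least as often in $x_1$ as in $y$, so $a$ does not win at $y$. Comparison with $x_2$ excludes $b$. Hence $F_d(P^*)\ge1-\theta/2$. But moving mass $\omega/2$ from $dba$ to $dab$ turns $P^*$ into $P+\omega(e_{dab}-e_{u_0})$. Lemmas 3 and 5 then give $F_d(P^*)\le16\theta$, a contradiction. □

## 4 A NEAR-OPTIMAL VOTING RULE

We now prove Thm. 1(b). After rescaling, perturbing $\alpha$ slightly and shrinking $\varepsilon$, we may assume that $\alpha\in[0,1]^m$ has all gaps at least $\gamma>0$. Lemma 7 handles $h<\log^4n$. For $h>\sqrt n$ we use the rule built for $\lfloor\sqrt n\rfloor$. So assume that
$$\log^4n\le h\le\sqrt n,\qquad\text{and put}\qquad q=\lfloor\sqrt h/\log n\rfloor,\quad L=\sqrt h\log n.$$

The rule distinguishes two situations. If nearly everyone submits one of two rankings, it holds a referendum between two alternatives, which cannot be manipulated. Otherwise three rankings are common, and the hidden ballots randomize two counts modulo $q$. The rule uses these residues to select one of $q^2$ widely spaced decision boundaries. A manipulator who finds herself near one boundary expects it to be selected with probability only $1/q^2$. The difficulty is that her own ballot also changes the residues.

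### 4.1 THE RULE

Number the alternatives $1,\dots,m$ and the rankings $1,\dots,k$, where $k=m!$. Let $\delta>0$ be a sufficiently small constant.

**Edges.** An *edge* is a pair $e=\{u,w\}$ of rankings with $u<w$. Let $y_e(x)=\sum_{v\notin e}x_v$ count the *outsiders*.

Along the segment $(1-t)e_u+te_w$, the scores are distinct affine functions of $t$. Their upper envelope has breakpoints $0<t_1<\dots<t_I<1$, possibly none, and successive leaders $b_0,\dots,b_I$. The leader's margin is at least a constant times the distance to the nearest breakpoint, and at least a constant if $I=0$.

The lines of $b_{i-1}$ and $b_i$ cross inside $(0,1)$, so $u$ prefers $b_{i-1}$ and $w$ prefers $b_i$. Let $K_i(x)$ count the voters who prefer $b_i$ to $b_{i-1}$. Then $x_w\le K_i(x)\le x_w+y_e(x)$.

**A family of rules.** For a threshold $T\in[\delta n,3\delta n]$, define $r_T$ as follows.

1. If some edge has $y_e(x)\le T$, take the first such edge and elect $b_j$, where $j=|\{i:K_i(x)\ge t_in\}|$.
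2. Otherwise, elect the first alternative $a$ that maximizes $SW(a,x)+aT$.

In the first case, $b_j$ leads at some point $t$ of the segment with $x_w\le tn\le x_w+y_e(x)$, so the regret is at most $2y_e(x)$. In the second case it is at most $mT$. Every $r_T$ thus has regret at most $3m\delta n$.

We take $3m\delta<\min(\varepsilon,\gamma/2)$. A Pareto-dominated winner would cause regret at least $\gamma n$. So however $T$ is chosen as a function of $x$, the resulting rule is Pareto efficient and has regret at most $\varepsilon n$.

**A planar position.** Put $p_v=(v,v^2)\in\mathbb Z^2$ and $z^0(x)=\sum_vx_vp_v$. For each edge $e=\{u,w\}$ and each of its breakpoints $t_i$, define the *zone*
$$\{x:\ y_e(x)\le7\delta n,\ |x_w-t_in|\le\sqrt\delta\,n\}.$$
For small $\delta$ the zones are disjoint. Outside them, let $z(x)=z^0(x)$. Inside a zone, let
$$z(x)=z^0(x)+\big\lfloor\lambda(y_e(x))\,S(x)\big\rfloor(p_w-p_u),\qquad S(x)=K_i(x)-\Big\lfloor\frac{z^0_1(x)}{w-u}\Big\rfloor.\tag{5}$$
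Here $\lambda(y)$ equals 1 for $y\le4\delta n$, equals 0 for $y\ge5\delta n$, and is linear in between. The correction aligns the first coordinate of $z$ with the referendum count.

Replacing a vote $u$ by $w$ leaves $S$ unchanged, so $\lfloor\lambda S\rfloor$ depends only on the outsiders' votes. It changes by $O(1)$ when one vote changes, because $S=O(n)$ and $\lambda$ has slope $O(1/n)$.

**Selecting the threshold.** Let $M=(k!)^3$. The *tile* of $x$ is $\lfloor z(x)/M\rfloor\in\mathbb Z^2$, and its *class* $\xi(x)$ is its tile modulo $q$. Assign to the $q^2$ classes, in any order, the distinct values
$$T_\xi\in\{\delta n(1+j/q^2):0\le j<q^2\}.$$
Give each tile an *offset* in $[0,q]$, to be chosen below. Let $T(x)$ be $T_{\xi(x)}$ plus the offset of the tile of $x$. Our rule is
$$r(x)=r_{T(x)}(x).$$

### 4.2 ANALYSIS

Fix $P,v,U$ and a report $v'$. There are only $k$ reports, so it suffices to bound the expected positive part of the gain from $v'$ given the poll. Let $X=Y+Z$. Up to negligible probability, all the profiles involved lie in the set $\mathcal N$ of profiles within distance $n^{2/3}$ of $nP$.

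**Step 1: reduction to two cases.** Suppose that some edge $e=\{u,w\}$ has $y_e(P)<6\delta$.

If $P(w)$ is more than $\sqrt\delta/2$ from every breakpoint of $e$, then one alternative leads by $\Omega(\sqrt\delta)n>3m\delta n$ throughout $\mathcal N$. Here the implied constant does not depend on $\delta$. That alternative always wins, and there is nothing to gain.

Otherwise $\mathcal N$ lies in the zone of a breakpoint $t_i$. Write $K=K_i$. On $\mathcal N$ no other edge can be used, and the first clause of $r_T$ is a referendum: it elects $b_i$ if $K\ge t_in$, and $b_{i-1}$ otherwise. If $y_e(P)<\delta/2$, the referendum is always held, and again there is nothing to gain.

Two cases remain.

- **Case A.** Either every edge has $y_e(P)\ge6\delta$, or $\mathcal N$ lies in a zone and $3.5\delta<y_e(P)<6\delta$. No referendum is held on $\mathcal N$.
- **Case B.** $\mathcal N$ lies in a zone and $\delta/2\le y_e(P)\le3.5\delta$. Here $\lambda=1$ on $\mathcal N$.

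In both cases three rankings $u,w,g$ have probability $\Omega(1)$. When $y_e(P)<6\delta$, take $\{u,w\}=e$ and let $g$ be the likeliest outsider. Otherwise take the three likeliest rankings, and note that $z=z^0$ on $\mathcal N$.

**Step 2: few classes matter.** Call the linear forms $y_e$ and $(SW(a,\cdot)-SW(b,\cdot))/(b-a)$, for $a<b$, *tests*. On $\mathcal N$, the winner $r_T(x)$ is determined by the signs of $\ell(x)-T$ over all tests $\ell$, together with $K(x)$ in Case B.

Say that a class $\xi$ is *exposed* by the poll if $|\ell(Y+hP)-T_\xi|\le CL$ for some test $\ell$, where $C$ is a large constant. We claim that
$$\mathbb E[\text{number of exposed classes}]=O(L/\sqrt n).\tag{6}$$

A test with $\ell(P)\notin[\delta/2,3\delta]$ contributes negligibly. For any other test, each value $\ell(e_v)$ is either zero or at least $\gamma/m$ in absolute value. The variance per voter is therefore at least $\ell(P)(\gamma/m-\ell(P))=\Omega(1)$. By Berry–Esseen, this test exposes any given class with probability $O(L/\sqrt n)$.

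The values $T_\xi$ are at least $\delta\sqrt n\log^2n$ apart. By Hoeffding's inequality, the probability is thus negligible for all classes but one. This proves (6).

**Step 3: the class is uniform.** Condition on $Y$ and on the hidden counts of all rankings other than $u,w,g$. Except with negligible probability, these hidden counts are within $L$ of their means.

Now $X$ ranges over a *plane* with coordinates $(i,j)=(X_w,X_g)$. Its law $\mu$ is a shifted trinomial with $\Omega(h)$ trials and probabilities bounded below. We extend the plane to $\mathbb Z^2$, extending $\mu$ by zero, $z$ by its formula on $\mathcal N$, and $r$ arbitrarily.

All but negligible mass lies within $O(L)$ of $Y+hP$. Call this region the *core*. The formula for trinomial probabilities shows that, on the core,
$$\mu(X')/\mu(X)=1+O(L/h)\quad\text{whenever }|X'-X|=O(1).\tag{7}$$

By (5),
$$z(X+e_v)=z^*+(i+s(j))(p_w-p_u)+j(p_g-p_u),\tag{8}$$
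where $z^*$ is constant and $s$ is integer-valued with bounded increments. The two direction vectors have determinant $\kappa=(w-u)(g-u)(g-w)\ne0$, which divides $M$. So (8) maps the plane bijectively onto a coset of a lattice that contains $M\mathbb Z^2$. Every tile therefore receives exactly $M^2/|\kappa|$ points of the plane.

The class is periodic in $z$ with period $Mq$. Averaging its indicator over $i$ modulo $Mq$ removes $s(j)$ from (8). Averaging next over $j$ modulo $Mq$ gives $1/q^2$. Applying (1), first to $i$ given $j$ and then to $j$, we obtain
$$\mu\{\xi(X+e_v)=\xi\}=q^{-2}+\text{negligible}.\tag{9}$$
All of this also holds for $v'$.

**Step 4: undoing the effect of the report on the tile.** Each tile receives the same number of points under both reports. Hence there is a bijection $\phi$ of the plane such that $\phi X+e_{v'}$ and $X+e_v$ have the same tile. Changing the report moves $z$ by $O(1)$, so (8) gives $|\phi X-X|=O(1)$.

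In Case B we can preserve the referendum count as well. Since $\lambda=1$,
$$z_1=(w-u)K+\big(z_1^0\bmod(w-u)\big).$$
As $w-u$ divides $M$, the first tile coordinate is $\lfloor(w-u)K/M\rfloor$, a function of $K$ alone. The pair $(K,j)$ parametrizes the plane, and
$$z_2-(u+w)z_1=\text{constant}+(g-u)(g-w)j.$$
With $K$ fixed, increasing $j$ by $w-u$ leaves $z_1$ unchanged and adds $\kappa$ to $z_2$. So, for each $K$, every value of the second tile coordinate occurs exactly $(w-u)M/|\kappa|$ times.

This has two consequences. First, we may require that $K(\phi X+e_{v'})=K(X+e_v)$. Second, by (1) applied to $j$ given $K$, the second class coordinate is uniform and independent of $K$, up to negligible error.

In either case, the conditional gain equals $\Gamma_1+\Gamma_2$, where
$$\Gamma_1=\sum_X\big(\mu(\phi X)-\mu(X)\big)\,U(r(\phi X+e_{v'})),$$
$$\Gamma_2=\sum_X\mu(X)\big[U(r(\phi X+e_{v'}))-U(r(X+e_v))\big].$$

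**Step 5: bounding $\Gamma_1$.** Split the sum according to the class $\xi$ of $X+e_v$. By (7) and (9), an exposed class contributes $O(L/(hq^2))$.

For an unexposed class, each $\ell-T$ has constant sign on the core, whatever the offsets are. Either the winner is constant on this class in the core, or we are in Case B and the referendum decides. If the winner is constant, the contribution is negligible by (9), applied to both reports.

Suppose that the referendum decides. Let $\nu$ be the law of $K(X)$, a shifted binomial. Let $B$ be the set of integers $t$ for which $K=t$ gives the first coordinate of $\xi$. This set has period $Mq$.

If $v$ and $v'$ vote alike in the referendum, Step 4 shows that the contribution is negligible. If they differ, $v'$ votes against the manipulator's preference. By Step 4 and (1), the contribution is then
$$-\frac{|U(b_i)-U(b_{i-1})|}{q}\sum_{t\in B,\ t\ge t_in}\big(\nu(t-1)-\nu(t)\big)+\text{negligible}.$$
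Since $\nu$ is unimodal, the summands are first nonpositive and then nonnegative. Every tail sum is thus at least the smaller of 0 and the sum over all of $B$. The latter is negligible by (1). So the contribution is bounded above by a negligible quantity.

Using (6), we conclude that for every choice of offsets,
$$\mathbb E[\Gamma_1]_+=O\Big(\frac L{\sqrt n}\cdot\frac L{hq^2}\Big)=O\Big(\frac{\log^4n}{h\sqrt n}\Big).$$

**Step 6: bounding $\Gamma_2$.** The two profiles compared in $\Gamma_2$ are at distance $O(1)$. They have the same threshold, and in Case B the same referendum count. Their winners can differ only if $x=X+e_v$ is *critical*, meaning that $|\ell(x)-T(x)|\le C'$ for some test $\ell$ and a suitable constant $C'$. So, up to negligible error, $\mathbb E[\Gamma_2]_+$ is at most
$$\Pi=\Pr[X+e_v\text{ lies in }\mathcal N\text{ and is critical}].$$

Choose the offsets independently and uniformly from $[0,q]$. Any fixed profile is then critical with probability $O(1/q)$. A profile in the core can be critical only if its class is exposed. By (6) and (9),
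$$\mathbb E_{\text{offsets}}\,\Pi=O\Big(\frac1q\cdot\frac1{q^2}\cdot\frac L{\sqrt n}\Big)=O\Big(\frac{\log^4n}{h\sqrt n}\Big).$$

The quantity $\Pi$ is a sum of independent nonnegative terms, one for each tile. Each term is at most some $\eta=O(1/n)$. Indeed, conditioned only on a plane meeting $\mathcal N$, the histogram $X$ is trinomial with $\Omega(n)$ trials. Its atoms have mass $O(1/n)$, and each tile contains $O(1)$ of them. The Chernoff bound gives
$$\Pr_{\text{offsets}}\big[\Pi>2\,\mathbb E\Pi+\eta\log^2n\big]\le e^{-\log^2n}.$$

There are polynomially many distributions $P$ whose entries are multiples of $n^{-3}$. A single choice of offsets therefore works for all of them and for all $v$. Since $h\le\sqrt n$, it gives $\Pi=O(\log^4n/(h\sqrt n))$.

Finally, rounding an arbitrary $P$ to this grid changes the expected gain of any strategy by $O(n^{-2})$. Hence $\sigma_h(r)=O(\log^4n/(h\sqrt n))$, which proves Thm. 1(b). □

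## 5 IMPACT ON SOCIAL WELFARE

The regret bound in Thm. 1(b) holds at every reported profile. Whatever the manipulator does, the sincere voters therefore lose at most $\varepsilon n+O(1)$ relative to their best alternative. For Borda welfare, some loss is unavoidable if the rule is to improve substantially on the rate $1/\sqrt n$.

**Proposition 8.** *Fix $m\ge3$. There is a constant $c>0$ with the following property. Let $\sqrt n\le\rho\le cn$, and let $r$ be a deterministic, anonymous, Pareto-efficient rule whose expected Borda regret under $\mathrm{Mult}(n,P)$ is at most $\rho$ for every $P$. Then $\sigma_h(r)\ge c/\rho$ for every $h$.*

The reason is that an accurate rule must let the fate of $d$ depend on how voters order $a$ and $b$, and supporters of $d$ can exploit this.

*Proof.* We use the six rankings of Sec. 3.2. Realized scores deviate from their means by $O(\sqrt n)$ in expectation. If one of $a,b,d$ leads the other two by at least $3\omega n$ in expected score, then
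$$\rho\ge3\omega n\Pr[\text{the leader loses}]-O(\sqrt n).$$
Take $\omega=C\rho/n$, with $C$ large enough that such a leader wins with probability at least $2/3$. For small $c$ we have $\omega\le1/36$.

Start from the uniform distribution on the six rankings, and move mass $\omega$ from $abd$ to $dab$. Then $d$ leads by $3\omega n$, so $F_d\ge2/3$. Next move mass $6\omega$ from $dba$ to $dab$. Now $a$ leads by $3\omega n$, so $F_d\le1/3$. Lemma 3 gives $6\omega n\sigma_h(r)\ge1/3$. □

In particular, for Borda welfare and $h\ge\sqrt n$, the regret $\varepsilon n$ in Thm. 1(b) cannot be replaced by $n^{1-\beta}$ for any fixed $\beta>0$.

## 6 CONCLUDING REMARKS

For a single manipulator facing i.i.d. voters and a fixed set of alternatives, we have determined, up to logarithmic factors, how much protection a deterministic, anonymous, Pareto-efficient rule can extract from hidden ballots. The upper and lower bounds have a common source. Three popular rankings suffice to create an incentive problem, and $h$ hidden ballots spread over three rankings have about $h$ likely histograms. The designer can use nearly all of this randomness, but only by giving up monotonicity.

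Several questions remain. The bounds in Thm. 1 differ by a polylogarithmic factor. Our rule is not neutral and its constants grow quickly with $m$, so it establishes what is possible and is not a practical proposal. For $h$ well below $\sqrt n$, we have not determined the least regret compatible with the optimal rate. It would also be valuable to extend the tradeoff to the large coalitions studied in [10].
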